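# Near-optimal sample selection for the risk of multiclass logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $k$ points of an unlabeled pool, before any label is seen, for training a multiclass logistic model. Existing algorithms, including regret minimization, are near-optimal for a surrogate objective. We obtain a guarantee for the excess risk itself, averaged over a Gaussian prior. We first show that this risk is within a factor of two of a convex function of the design, for every pool and every sample size. We then give a polynomial-time algorithm whose risk is at most $4+B^2/2$ times that of the best $k$-subset, plus an arbitrarily small additive term. Here $B$ is the largest prior standard deviation of a log-odds. If points can be relabeled, $\widetilde{\mathcal O}((1+B^2)k/\epsilon)$ labels reduce the factor to $1+\epsilon$. These results hold for the Brier and Hellinger losses, and up to a logarithm for the logarithmic loss. A factor $o(B)$ is NP-hard to achieve, while V-optimal design and uniform sampling can both lose a factor $\Omega(e^B)$.

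## 1. Introduction

When labels are expensive, a classifier must be trained on a small part of the available data, and that part often has to be fixed before the first label arrives. Chen and Biros [11] treat this one-shot problem for multiclass logistic regression in two steps. They bound the excess risk in terms of the V-optimal design objective. They then minimize that objective to within $1+\epsilon$ with the Regret-Min algorithm of Allen-Zhu et al. [1]. Two obstacles keep this guarantee from reaching the classifier:

- **Unknown parameters:** the information in a label depends on the true model. The constants that relate the risk to the V-optimal objective can be exponential in the size of the logits.
- **Small budgets:** with $c$ classes and $d$ features, the risk bound needs $k\gtrsim cd$ labels. The experiments in [11] use a few labels per class.

We remove both obstacles for the Bayes risk under a Gaussian prior, the counterpart of the ridge penalty used in those experiments.

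Let $x_1,\dots,x_n\in\mathbb R^d$ be the pool. Give the $c\times d$ weight matrix a Gaussian prior with any mean and covariance. After whitening the prior, the class probabilities at $x_i$ take the form

$$p_{iy}(\theta)=\frac{\exp(b_{iy}+a_{iy}^\top\theta)}{\sum_{y'}\exp(b_{iy'}+a_{iy'}^\top\theta)},\qquad \theta\sim N(0,I_D),\quad D\le cd .$$

The signal strength is $B=\max_{i,y,y'}\|a_{iy}-a_{iy'}\|$. Each selected point receives $r$ labels, and all labels are independent given $\theta$. The usual case is $r=1$.

**Definition 1.1 (One-shot selection).** Let $g:\mathbb R^D\to\mathbb R^\ell$ be a Lipschitz target, and let $Y_S$ be the labels collected on $S$. The Bayes risk of $S$ and the optimal risk are

$$R(S)=\mathbb E\,\big\|g(\theta)-\mathbb E[g(\theta)\mid Y_S]\big\|^2,\qquad R_k^*=\min_{|S|=k}R(S).$$

Without replacement, $S$ is a subset of $[n]$. With replacement, $S$ is a multiset and each occurrence receives fresh labels.

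Let $\omega$ be a test distribution on the pool, uniform by default. The two main targets are

$$g_{\rm Br}=\big(\sqrt{\omega_j}\,p_{jy}\big)_{j,y},\qquad g_{\rm He}=\big(\sqrt{\omega_jp_{jy}}\big)_{j,y}.$$

For $g_{\rm Br}$, $R(S)$ is the excess Brier score of the best predictor trained on $S$. For $g_{\rm He}$, it is the least achievable squared Hellinger error, allowing unnormalized predictions. Both targets satisfy $\|g\|\le1$ and are $B$-Lipschitz.

Earlier work on logistic models replaces $R$ by a large-sample approximation. The Fisher information ratio (FIR) governs the risk of the maximum likelihood estimator once $k$ is large [9, 10]. Algorithms evaluate it, or a related criterion, at a fixed or estimated parameter [2, 10, 14]. Tsutakawa [18] and Chaloner and Larntz [7] average such criteria over a prior. For linear regression the risk has a closed form, and guarantees are known for rounding [1, 16] and for greedy selection [8, 15]. We know of no earlier polynomial-time algorithm for logistic regression whose risk is within $\mathrm{poly}(B)$ of $R_k^*$ on every pool.

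### 1.1 Our contributions

- **A convex objective for the risk (Theorem 2.1):** we define a function $\Psi$, convex in the design, with $\Psi\le R\le2\Psi$. There is no condition on $k$, $n$, $d$, $c$ or $B$.
- **Near-optimal selection at every budget (Algorithm 3.1, Theorem 3.3):** greedy minimization of $\Psi$ takes polynomial time and has ratio $4+rB^2/2$. The ratio drops to $4$ with $(1+rB^2/4)k$ points, and to $1+\epsilon$ with $\widetilde{\mathcal O}((1+rB^2)k/\epsilon)$ points chosen with replacement.
- **The role of the FIR (Theorem 4.1, Proposition 4.2):** a regularized FIR averaged over the prior gives a much cheaper algorithm with ratio $\mathcal O(1+rB^2)$ for the Hellinger risk. The V-optimal objective can lose $\Omega(e^B)$.
- **Hardness (Theorem 5.1):** the linear dependence on $r$ is optimal, and for $r=1$ a ratio $o(B)$ is NP-hard.

### 1.2 Notation

We use $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the Loewner order. The standard Gaussian density is $\gamma$, and $\sigma(z)=1/(1+e^{-z})$. The space $\mathcal H$ consists of the maps $h:\mathbb R^D\to\mathbb R^\ell$ such that $h$ and its weak gradient $\nabla h\in\mathbb R^{D\times\ell}$ lie in $L^2(\gamma)$. We put $\|\nabla h\|_K^2=\operatorname{Tr}(\nabla h^\top K\nabla h)$. For multisets, $S+T$ adds multiplicities and $sS$ multiplies them by $s$.

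### 1.3 Organization of the paper

Section 2 relates the risk to the new objective, and Section 3 minimizes that objective. Section 4 returns to the FIR, and Section 5 gives the hardness result. The proofs are in the appendices.

## 2. Bayes risk and optimal experimental design

### 2.1 A convex objective

The Fisher information of one label at $x_i$, and that of all labels on $S$, are

$$H_i(\theta)=\sum_{y<y'}p_{iy}(\theta)p_{iy'}(\theta)\,(a_{iy}-a_{iy'})(a_{iy}-a_{iy'})^\top,\qquad H_S=r\sum_{i\in S}H_i. \tag{2.1}$$

For an integer $s\ge1$, define

$$\Psi_s(S)=\min_{h\in\mathcal H}\ \mathbb E\|g-h\|^2+s\,\mathbb E\|\nabla h\|^2_{(I+H_S)^{-1}}, \tag{2.2}$$

with expectations over the prior, and write $\Psi=\Psi_1$. Since $H_S$ is bounded, the objective is a coercive quadratic on $\mathcal H$ and the minimum is attained.

Adding points cannot increase $\Psi_s$. Moreover, $(v,A)\mapsto v^\top A^{-1}v$ is jointly convex. Hence $\Psi_s$ is convex in $\pi\ge0$ when $H_S$ is replaced by $r\sum_i\pi_iH_i$.

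**Theorem 2.1.** *For every multiset $S$ and every integer $s\ge1$,*

$$\Psi_s(sS)\le R(S)\le\Big(1+\frac1s\Big)\Psi_s(S).$$

*In particular, $\Psi(S)\le R(S)\le2\Psi(S)$.*

**Remark 2.2.** The lower bound is a regularized form of the optimal-bias Cramér–Rao bound of Young and Westerberg [19] and Ben-Haim and Eldar [4]. That bound is known to be tight in the limits of high and low signal-to-noise ratio [4]. The new part is the converse at every sample size, which we derive from the Brascamp–Lieb inequality. The factor $2$ is attained when $S=\emptyset$ and $g$ is linear.

**Remark 2.3.** Let $H_\omega=\sum_j\omega_jH_j$. For $g=g_{\rm He}$ and $s=1$, the choice $h=g$ in (2.2) gives $\frac14\mathbb E\operatorname{Tr}[H_\omega(I+H_S)^{-1}]$, an averaged FIR. The minimization over $h$ supplies what the FIR misses. A nearly deterministic label has little Fisher information at most values of $\theta$, yet it tells on which side of a hyperplane $\theta$ lies. In (2.2), such a label lets $h$ jump across that hyperplane at little cost.

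### 2.2 Logarithmic loss

Let $R^{\log}(S)$ be the minimum of $\sum_j\omega_j\,\mathbb E\,\mathrm{KL}(p_j(\theta)\,\|\,q_j)$ over predictions $q_j$ computed from $Y_S$. This is the Bayes excess risk for the loss used in [11].

**Proposition 2.4.** *Let $g=g_{\rm He}$. For every $\rho\in(0,1]$ with $R(S)\le\rho$,*

$$R(S)\le R^{\log}(S)\le4\rho\,\big(2+\log(c/\rho)\big).$$

Thus every guarantee for $g_{\rm He}$ transfers to $R^{\log}$ at the cost of a logarithmic factor.

## 3. Optimal experimental design via greedy selection

We fix $s$ and put $\kappa=rB^2/4$. We need two facts: some single point always makes progress, and $\Psi_s$ can be evaluated efficiently.

### 3.1 Progress from one point

**Proposition 3.1.** *For all multisets $S$ and $T$,*

$$\Psi_s(S)^2\le\Psi_s(S+T)\Big[\Psi_s(S)+(1+\kappa)\sum_{i\in T}\big(\Psi_s(S)-\Psi_s(S+i)\big)\Big]. \tag{3.1}$$

So if $T$ lowers the objective substantially, then one of its points achieves a share of that decrease alone. Approximate diminishing returns of this kind underlie greedy guarantees for linear regression [8, 15]. Here they hold for a nonlinear model because $\Psi_s$ depends on the design only through the matrix field $H_S$.

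### 3.2 Evaluating the objective

Problem (2.2) is an elliptic equation in $D$ variables, but we need only its optimal value. That value measures how much $g$ changes along a random walk.

Let $K(\theta)=s(I+H_S(\theta))^{-1}$. Consider the Metropolis–Hastings chain $(\theta_t)$ with target $\gamma$ and proposal $N(\theta,2\tau K(\theta))$, started at $\theta_0\sim\gamma$. Stop it at an independent time $N$ with $\Pr(N=t)=\tau(1+\tau)^{-t-1}$ for $t\ge0$, so that $\mathbb EN=1/\tau$.

**Proposition 3.2.** *Suppose that $\|g\|\le1$ and that $g$ is $L$-Lipschitz. Let $M\ge\max\{D,B,s,L,M_0\}$, where $M_0$ is an absolute constant, and let $\tau=M^{-60}$. Then for every $S$,*

$$\Big|\Psi_s(S)-\tfrac12\,\mathbb E\|g(\theta_N)-g(\theta_0)\|^2\Big|\le\frac1M .$$

### 3.3 Algorithm and complexity

**Algorithm 3.1 (Greedy-Risk).**

**Input:** the pool, the prior, $g$, the number of steps $m$, the integer $s$, and $\delta,\beta\in(0,1)$.
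**Output:** $S_1,\dots,S_m$.

1. Set $S_0=\emptyset$ and $\eta=\delta/(4m)$.
2. For $t=1,\dots,m$:
   - For each admissible $i$, estimate $\Psi_s(S_{t-1}+i)$ to within $\eta$ by averaging independent runs of the chain.
   - Set $S_t=S_{t-1}+i_t$, where $i_t$ has the smallest estimate.

With replacement, every point is admissible. Without replacement, the points outside $S_{t-1}$ are admissible, and we take $s=1$ and $m\le n$.

The averaged quantity lies in $[0,2]$. With $M\ge2/\eta$, Hoeffding's inequality shows that $\mathcal O(\eta^{-2}\log(2mn/\beta))$ runs per estimate make all estimates accurate with probability at least $1-\beta$. The expected number of arithmetic operations and random draws is therefore polynomial in $n,c,d,m,s,B,L,1/\delta$ and $\log(1/\beta)$, as is the number of evaluations of $g$. The algorithm uses no labels.

### 3.4 Performance guarantee

**Theorem 3.3.** *Suppose that $\|g\|\le1$ and that $g$ is $L$-Lipschitz. With probability at least $1-\beta$, the following hold for all budgets $k$ and all $1\le t\le m$.*

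*(a) If $s=1$, with or without replacement, then*

$$R(S_t)\le2\Big(1+\frac{(1+\kappa)k}{t}\Big)R_k^*+\delta .$$

*In particular, $R(S_k)\le(4+rB^2/2)\,R_k^*+\delta$.*

*(b) With replacement, let $\epsilon\in(0,1)$ and $s=\lceil3/\epsilon\rceil$. If $t\ge(1+\kappa)\,k\,s\log(1+s)$, then*

$$R(S_t)\le(1+\epsilon)R_k^*+\delta .$$

**Remark 3.4.** The algorithm does not use $k$, so one ordering of the pool serves all budgets, including $k<d$. Since $\Psi(S)\ge\Psi(\emptyset)/(1+\kappa|S|)$, Theorem 2.1 gives $R_k^*\ge R(\emptyset)/(2+2\kappa k)$. The term $\delta$ can therefore be made a small fraction of $R_k^*$ in polynomial time, unless the risk with no labels is already smaller than every inverse polynomial.

## 4. Optimal design with the Fisher information ratio

The polynomial in Proposition 3.2 has a very high degree. For $g_{\rm He}$, a ratio of the same order is available with no Markov chain. Put

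$$\lambda=1+50rB^2,\qquad f(\theta,S)=\operatorname{Tr}\big[H_\omega(\theta)(\lambda I+H_S(\theta))^{-1}\big],\qquad F(S)=\mathbb Ef(\theta,S).$$

**Theorem 4.1.** *Let $g=g_{\rm He}$.*

*(a) For every $S$, $\ F(S)/64\le R(S)\le\lambda F(S)/4$.*

*(b) Let $\widehat F$ be the average of $f$ over $\mathcal O\big(1+B^4\delta^{-2}(k\log n+\log(2/\beta))\big)$ independent draws from the prior. Let $S$ result from $k$ greedy steps on $\widehat F$. With probability at least $1-\beta$, $\ R(S)\le32\lambda R_k^*+\delta$.*

For a centered isotropic prior, $f(0,S)$ is a multiple of the ridge V-optimal objective of [11]. The next result shows that the average over $\theta$ cannot be dropped.

**Proposition 4.2.** *Let $g$ be $g_{\rm Br}$ or $g_{\rm He}$. For every $B\ge2$ there is an instance with $d=1$, $c=2$, $r=1$ and uniform $\omega$ on which both of the following have expected risk $\Omega(e^B)\,R_k^*$:*

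*(a) the V-optimal design, with or without a ridge term;*

*(b) a uniformly random $k$-subset.*

## 5. Hardness of sample selection

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $g$ be $g_{\rm Br}$ or $g_{\rm He}$, with uniform $\omega$, and fix an integer $\rho\ge1/c_0$. It is NP-hard to find a $k$-subset $S$ with $R(S)\le c_0\rho R_k^*$ in each of these cases:*

*(a) $r=\rho$, $B=1$ and $c=2$;*

*(b) $r=1$, $B=\rho$ and $c=\rho+1$.*

The gap in the reduction is inverse polynomial. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the theorem therefore also rules out randomized algorithms with additive error $\delta$ and running time polynomial in $1/\delta$. In case (a), it matches Theorem 3.3(a) up to a constant.

## 6. Conclusions

Under a Gaussian prior, one-shot selection for multiclass logistic regression can be solved to within a factor that depends only on the signal strength and the number of labels per point. The reason is that the Bayes risk is, up to a factor of two, a convex and computable function of the design.

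The results have limits. They concern the Bayes predictor on average over the prior, and they do not bound the risk of the maximum likelihood estimator at a fixed parameter. For $r=1$, the best polynomial-time ratio lies between $\Omega(B)$ and $\mathcal O(B^2)$, and we have not closed this gap. We have not optimized the running times or tested the algorithms numerically.

## Appendix A. Supporting lemmas

**Lemma A.1 (Brascamp–Lieb [6]).** *Let $\mu\propto e^{-U}$ be a probability measure with $U$ smooth and $\nabla^2U\succ0$. If a scalar function $\psi$ and its weak gradient lie in $L^2(\mu)$, then $\operatorname{Var}_\mu\psi\le\mathbb E_\mu[\nabla\psi^\top(\nabla^2U)^{-1}\nabla\psi]$.*

**Lemma A.2 (van Trees; see [13]).** *Let $\theta\sim N(\bar\theta,I/\lambda)$. Let $Y$ take finitely many values, with a smooth positive likelihood and bounded Fisher information $H(\theta)$. For every smooth Lipschitz scalar function $\psi$,*

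$$\mathbb E\operatorname{Var}(\psi(\theta)\mid Y)\ge(\mathbb E\nabla\psi)^\top(\lambda I+\mathbb EH)^{-1}\,\mathbb E\nabla\psi .$$

**Lemma A.3 (see [5]).** *For probability vectors $p$ and $q$,*

$$\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)\le\Big(2+\log\max_y\frac{p_y}{q_y}\Big)\|\sqrt p-\sqrt q\|^2 .$$

**Lemma A.4 (Petrank [17]).** *There is $\epsilon_0>0$ for which the following is NP-hard. Given a family of triples in a set of size $3k$, decide whether it contains $k$ disjoint triples or at most $(1-\epsilon_0)k$ disjoint triples.*

**Lemma A.5.** *Each $\log p_{iy}$ is $B$-Lipschitz. Moreover,*

$$H_i\preceq\tfrac{B^2}{4}I,\qquad \operatorname{Tr}H_i\le\tfrac{B^2}{2},\qquad H_i(\theta+v)\preceq e^{2B\|v\|}H_i(\theta).$$

*Proof.* The gradient of $\log p_{iy}$ is $\sum_{y'}p_{iy'}(a_{iy}-a_{iy'})$, which has norm at most $B$. For a unit vector $v$, the number $v^\top H_iv$ is the variance of a variable with range at most $B$. The last two claims follow from (2.1). ∎

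The last inequality is the self-concordance property used by Bach [3].

**Lemma A.6.** *Let $x_*>0$, $\nu\ge1$ and $e\ge0$. Suppose that $x_t\ge0$ and*

$$x_{t+1}\le x_t-\frac{x_t(x_t-x_*)_+}{\nu x_*}+e .$$

*Then $x_t\le x_*/(1-\exp(-t/\nu))+te$ for $t\ge1$.*

*Proof.* The sequence $y_j=x_j-je$ is nonincreasing. We may assume $y_t>x_*$. For $j<t$ we then have $x_j\ge y_j>x_*$, so

$$y_{j+1}\le y_j\Big(1-\frac{y_j-x_*}{\nu x_*}\Big).$$

Since $1/(1-a)\ge1+a$ for $a<1$, the ratios $z_j=x_*/y_j$ satisfy $z_{j+1}\ge z_j+(1-z_j)/\nu$. Hence $1-z_t\le\exp(-t/\nu)$. ∎

The next lemma builds the instances for both lower bounds. Let $\theta\sim N(0,I_d)$, and let a label at $x$ be $\mathrm{Binomial}(b,\sigma(x^\top\theta))$. For $b=1$ this is binary logistic regression. In general it is our model with $c=b+1$, features $(x,1)$, and weight vector $(y\theta,\log\binom by)$ for class $y$. Here $B=b\max_i\|x_i\|$. Selecting a point is equivalent to observing $\rho=rb$ binary labels there.

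**Lemma A.7.** *Take $n_0$ points, a unit vector $u$ and $0<\eta\le(k\rho)^{-1/2}$. Append $\lceil n_0\eta^{-3}\rceil$ copies of $\eta u$, called probes. Let $\omega$ be uniform, let $g$ be $g_{\rm Br}$ or $g_{\rm He}$, and put $V(S)=\mathbb E\operatorname{Var}(u^\top\theta\mid Y_S)$.*

*(a) $R(S)=\alpha\,(V(S)+\mathcal O(\eta))$, where $\alpha/\eta^2>0$ and the implied constant depend only on $c$ and the choice of $g$.*

*(b) Let $|S|\le k$. Let $v$ be the squared distance from $u$ to the span of the points of $S$ that are not probes. Then $V(S)\ge v/2$.*

*(c) If $z\sim N(0,1)$ is observed through $j$ independent $\mathrm{Bernoulli}(\sigma(z))$ labels, its expected posterior variance is at most $6/j$.*

*Proof.* (a) At a probe, the target is $G(\eta u^\top\theta)$, where $G(z)$ is the vector of binomial probabilities or of their square roots. We have $G'(0)\ne0$, and $G''$ is bounded. By Taylor expansion and the triangle inequality in $L^2$, the square root of the risk at a probe is $\|G'(0)\|\eta\sqrt{V(S)}+\mathcal O(\eta^2)$. The other points have total weight at most $\eta^3$, and $V(S)\le1$. Take $\alpha=\|G'(0)\|^2\eta^2$.

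(b) Assume $v>0$, and reveal the projection of $\theta$ onto the span. The remaining part of $u^\top\theta$ is $N(0,v)$. Only the probes inform on it, with Fisher information at most $k\rho\eta^2/4\le1$. Lemma A.2 gives $V(S)\ge1/(v^{-1}+1)\ge v/2$.

(c) By Lemma A.1, the expected variance is at most $\mathbb E[1/(1+j\sigma'(z))]\le\mathbb E[2+e^z+e^{-z}]/j\le6/j$. ∎

## Appendix B. Proofs of Section 2

### B.1 Proof of Theorem 2.1

*Proof sketch.* The conditional mean of an estimator given $\theta$ is a candidate $h$ in (2.2). Conversely, any candidate $h$ is easy to estimate, because every posterior has curvature $I+H_S$.

*Lower bound.* Let $\hat g=\mathbb E[g\mid Y_S]$ and $h(\theta)=\mathbb E[\hat g\mid\theta]$. The labels take finitely many values, so $h$ is smooth and bounded with bounded gradient. The bias–variance decomposition gives

$$R(S)=\mathbb E\|g-h\|^2+\sum_{l=1}^{\ell}\mathbb E\operatorname{Var}(\hat g_l\mid\theta). \tag{B.1}$$

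Fix $\theta$. The score $\nabla_\theta\log\Pr(Y_S\mid\theta)$ has mean zero and covariance $H_S(\theta)$, and its covariance with $\hat g_l$ is $\nabla h_l$. By Cauchy–Schwarz,

$$(v^\top\nabla h_l)^2\le v^\top H_Sv\cdot\operatorname{Var}(\hat g_l\mid\theta)\qquad\text{for all }v .$$

Take $v=(I/s+H_S)^{-1}\nabla h_l$, for which $v^\top H_Sv\le v^\top\nabla h_l$. Then

$$\operatorname{Var}(\hat g_l\mid\theta)\ge\nabla h_l^\top(I/s+H_S)^{-1}\nabla h_l=s\,\nabla h_l^\top(I+H_{sS})^{-1}\nabla h_l .$$

Substituting into (B.1) gives $R(S)\ge\Psi_s(sS)$.

*Upper bound.* The Hessian of $-\log p_{iy}$ equals $H_i$ for every $y$. So the negative log-density of the posterior has Hessian $I+H_S(\theta)$, whatever the labels are. The posterior density is at most a constant times $\gamma$, so Lemma A.1 applies to the coordinates of any $h\in\mathcal H$. Averaging over $Y_S$ turns the posterior back into the prior, and gives

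$$\mathbb E\big\|h-\mathbb E[h\mid Y_S]\big\|^2\le\mathbb E\|\nabla h\|^2_{(I+H_S)^{-1}}=:b^2 .$$

Put $a^2=\mathbb E\|g-h\|^2$ and estimate $g$ by $\mathbb E[h\mid Y_S]$. Then

$$R(S)\le(a+b)^2\le(1+1/s)(a^2+sb^2).$$

Minimizing over $h$ completes the proof. ∎

### B.2 Proof of Proposition 2.4

The first inequality follows from Lemma A.3, since the conditional mean minimizes the squared error.

For the second, let $\theta'$ be drawn from the posterior, independently of $\theta$ given $Y_S$. Then $\mathbb E\|g(\theta)-g(\theta')\|^2=2R(S)$. Predict

$$q_j=(1-\rho)\,\mathbb E[p_j\mid Y_S]+\rho\mathbf 1/c .$$

The function $q\mapsto\|\sqrt p-\sqrt q\|^2$ is convex and at most $2$, so

$$\sum_j\omega_j\,\mathbb E\|\sqrt{p_j}-\sqrt{q_j}\|^2\le2R(S)+2\rho\le4\rho .$$

Since $p_{jy}/q_{jy}\le c/\rho$, Lemma A.3 gives the claim. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Proposition 3.1

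Put $A=(I+H_S)/s$, $E_i=rH_i/s$ and $A'=A+\sum_{i\in T}E_i$. Let $h$ and $h'$ be the minimizers in (2.2) for $S$ and $S+T$, and set $\phi=A^{-1}\nabla h$. Optimality of $h$ means that

$$\mathbb E\langle g-h,u\rangle=\mathbb E\langle\phi,\nabla u\rangle\qquad\text{for all }u\in\mathcal H .$$

Taking $u=h$ shows that $\Psi_s(S)=\mathbb E\langle g-h,g\rangle$. Taking $u=h'$ then gives

$$\Psi_s(S)=\mathbb E\langle g-h,g-h'\rangle+\mathbb E\langle\phi,\nabla h'\rangle .$$

By Cauchy–Schwarz,

$$\begin{aligned}\Psi_s(S)^2&\le\Big(\mathbb E\|g-h'\|^2+\mathbb E\|\nabla h'\|^2_{A'^{-1}}\Big)\Big(\mathbb E\|g-h\|^2+\mathbb E\|\phi\|^2_{A'}\Big)\\&=\Psi_s(S+T)\Big(\Psi_s(S)+\sum_{i\in T}\mathbb E\|\phi\|^2_{E_i}\Big).\end{aligned}$$

Lemma A.5 gives $E_i\preceq\kappa A$. We have $1-\frac1{1+x}\ge\frac x{1+\kappa}$ on $[0,\kappa]$. Applying this to $A^{-1/2}E_iA^{-1/2}$ yields

$$A^{-1}-(A+E_i)^{-1}\succeq\frac{A^{-1}E_iA^{-1}}{1+\kappa}. \tag{C.1}$$

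Using $h$ as a candidate for $S+i$ therefore gives $\Psi_s(S)-\Psi_s(S+i)\ge\mathbb E\|\phi\|^2_{E_i}/(1+\kappa)$. This proves (3.1). ∎

### C.2 Proof of Proposition 3.2

*Proof sketch.* The stopped chain computes exactly the minimum of a discrete version of (2.2). We compare the two minima by smoothing the minimizer of each problem and using it in the other.

**Step 1: the discrete problem.** Let $q(\theta,\cdot)$ be the proposal density and $P$ the Metropolis–Hastings kernel. Put

$$J(\theta,\theta')=\gamma(\theta)q(\theta,\theta'),\qquad C(\theta,\theta')=\min\{J(\theta,\theta'),J(\theta',\theta)\}.$$

Define $\mathcal E(h)=\mathbb E\|\nabla h\|_K^2$ and

$$\mathcal E_\tau(h)=\frac1\tau\,\mathbb E\langle h,(I-P)h\rangle=\frac1{2\tau}\iint\|h(\theta')-h(\theta)\|^2\,C(\theta,\theta').$$

Let $\Psi^\tau$ be the minimum of $\mathbb E\|g-h\|^2+\mathcal E_\tau(h)$ over $L^2(\gamma)$. Since $P$ is a self-adjoint contraction, the minimizer is

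$$h=\big(I+(I-P)/\tau\big)^{-1}g=\sum_{t\ge0}\tau(1+\tau)^{-t-1}P^tg .$$

By stationarity, $\Psi^\tau=\mathbb E\langle g,g-h\rangle=\frac12\mathbb E\|g(\theta_N)-g(\theta_0)\|^2$.

This minimizer satisfies $\|h\|\le1$. So does the minimizer in (2.2), because projecting its values onto the unit ball increases neither term. The choice $h=0$ shows that both minima are at most $1$.

**Step 2: small translations.** Put $\rho=M^{-6}$. Write a proposal as $\theta'=\theta+\Delta$, where $\Delta=(2\tau K(\theta))^{1/2}\xi$ and $\xi\sim\gamma$. Let $\mathcal G$ be the set of pairs with $\|\theta\|\le M$ and $\|\xi\|\le M$. Since $D\le M$, its complement has $J$-probability $\mathcal O(e^{-M})$. Since $K\preceq MI$, we have $\|\Delta\|\le\rho$ on $\mathcal G$.

Lemma A.5 gives

$$e^{-2B\|v\|}K(\theta)\preceq K(\theta+v)\preceq e^{2B\|v\|}K(\theta). \tag{C.2}$$

Let $(\theta,\theta')\in\mathcal G$ and $\|u\|\le\rho$. Each of $J(\theta+u,\theta'+u)$ and $J(\theta'+u,\theta+u)$ equals $\gamma(\theta+v)$ times the $N(0,2\tau K(\theta+v))$ density at $\Delta$, for some $\|v\|\le2\rho$. Compare its logarithm with that at $v=0$. The term $\log\gamma$ changes by $\mathcal O(M\rho)$. By (C.2), the log-determinant changes by $\mathcal O(M^2\rho)$ and the quadratic form by $\mathcal O(M^3\rho)$. Hence

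$$J(\theta,\theta')\le(1+\mathcal O(M^{-3}))\,C(\theta+u,\theta'+u). \tag{C.3}$$

**Step 3: smoothing.** For $\|h\|\le1$, let $\tilde h(\theta)=\mathbb Eh(\theta+U_1+U_2)$, where $U_1,U_2$ are independent and uniform on the ball of radius $\rho/2$. Shifting the density of $U_1$ by $v$ changes it by at most $\Lambda\|v\|$ in $L^1$, where $\Lambda=2D/\rho\le2M^7$. So $\tilde h$ is $\Lambda$-Lipschitz and its derivative is $\Lambda^2$-Lipschitz. Taylor's formula gives

$$\Big|\,\|\tilde h(\theta+\Delta)-\tilde h(\theta)\|^2-\|\nabla\tilde h(\theta)^\top\Delta\|^2\Big|\le\Lambda^3\|\Delta\|^3 .$$

We have $\Lambda^3\mathbb E\|\Delta\|^3/\tau=\mathcal O(M^{24}\sqrt\tau)=\mathcal O(M^{-6})$. Define

$$Q=\frac1{2\tau}\iint_{\mathcal G}\|\tilde h(\theta')-\tilde h(\theta)\|^2J(\theta,\theta').$$

The same expression over the complement of $\mathcal G$ is at most $\Lambda^2M\,\mathbb E[\|\xi\|^2;\mathcal G^c]=\mathcal O(M^{-3})$. Using also $C\le J$, we obtain

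$$\mathcal E(\tilde h)=Q+\mathcal O(M^{-3}),\qquad\mathcal E_\tau(\tilde h)\le\mathcal E(\tilde h)+\mathcal O(M^{-3}). \tag{C.4}$$

Smoothing changes $g$ by at most $L\rho$. Apply Jensen's inequality to the smoothing of $g-h$ on $\{\|\theta\|\le M\}$, and use $\|g-h\|\le2$ elsewhere. This gives

$$\mathbb E\|g-\tilde h\|^2\le\mathbb E\|g-h\|^2+\mathcal O(M^{-3}). \tag{C.5}$$

**Step 4: comparison.** Let $h$ be the discrete minimizer. Jensen's inequality and (C.3) give $Q\le(1+\mathcal O(M^{-3}))\,\mathcal E_\tau(h)$. By (C.4) and (C.5), $\Psi_s(S)\le\Psi^\tau+\mathcal O(M^{-3})$.

Now let $h$ be the minimizer in (2.2). On $\{\|\theta\|\le M\}$, apply Jensen's inequality to $\nabla\tilde h$, together with (C.2) and the bound on the change in $\log\gamma$. Elsewhere, use $\|\nabla\tilde h\|_K^2\le\Lambda^2M^2$. This gives

$$\mathcal E(\tilde h)\le(1+\mathcal O(M^{-3}))\,\mathcal E(h)+\mathcal O(M^{-3}).$$

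By (C.4) and (C.5), $\Psi^\tau\le\Psi_s(S)+\mathcal O(M^{-3})$. All implied constants are absolute, so the claim holds once $M_0$ is large enough. ∎

### C.3 Proof of Theorem 3.3

Assume that all estimates are accurate to within $\eta$. Let $S^*$ attain $R_k^*$, and put $x_t=\Psi_s(S_t)$. Take $T=sS^*$ with replacement, and $T=S^*\setminus S_t$ without replacement. In both cases the points of $T$ are admissible and $|T|\le sk$. Monotonicity and Theorem 2.1 give

$$\Psi_s(S_t+T)\le\Psi_s(sS^*)\le R_k^* .$$

If $R_k^*=0$, then (3.1) gives $x_t=0$, and hence $R(S_t)=0$. Otherwise put $\nu=(1+\kappa)sk$. By (3.1), some admissible point lowers the objective by at least $x_t(x_t-R_k^*)_+/(\nu R_k^*)$. The selected point is worse by at most $2\eta$. Lemma A.6 and Theorem 2.1 now give

$$R(S_t)\le\frac{1+1/s}{1-e^{-t/\nu}}\,R_k^*+4\eta t ,$$

and $4\eta t\le\delta$. Part (a) follows from $1/(1-e^{-x})\le1+1/x$. In part (b) we have $e^{-t/\nu}\le1/(1+s)$, so the factor is at most $(1+1/s)^2\le1+\epsilon$. ∎

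## Appendix D. Proofs of Section 4

### D.1 Proof of Theorem 4.1

*Proof sketch.* For the lower bound we reveal $\theta$ up to a small Gaussian error. The Fisher information is then nearly constant, and the van Trees inequality loses only a constant factor.

**Step 1: the upper bound in (a).** We have $\nabla g\nabla g^\top=H_\omega/4$. Applying Lemma A.1 to the posterior gives

$$R(S)\le\tfrac14\mathbb E\operatorname{Tr}[H_\omega(I+H_S)^{-1}]\le\lambda F(S)/4 .$$

**Step 2: localization.** Write $\theta=\bar\theta+\zeta$, with independent $\bar\theta\sim N(0,(1-1/\lambda)I)$ and $\zeta\sim N(0,I/\lambda)$. Revealing $\bar\theta$ cannot increase the risk. In Steps 2–4 we condition on $\bar\theta$, and we write $A=\lambda I+H_S$.

For a fixed point of the pool, put $\xi_y=\log(p_y(\theta)/p_y(\bar\theta))$ and $\bar a=\sum_yp_y(\bar\theta)a_y$. Then

$$\xi_y=(a_y-\bar a)^\top\zeta-\log\sum_{y'}p_{y'}(\bar\theta)e^{(a_{y'}-\bar a)^\top\zeta}.$$

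Since $B^2/\lambda\le1/50$, Jensen's inequality gives $-1/100\le\mathbb E\xi_y\le0$. Gaussian concentration for the $B$-Lipschitz function $\xi_y$ gives $\mathbb Ee^{t(\xi_y-\mathbb E\xi_y)}\le e^{t^2/100}$. Therefore

$$\mathbb Ee^{\pm4\xi_y}\le2,\qquad\mathbb E(e^{\xi_y}-1)^2\le e^{0.04}-2e^{-0.01}+1<\tfrac1{16}. \tag{D.1}$$

By (2.1), $A=\lambda I+\sum_ew_ev_ev_e^\top$, where the vectors $v_e$ are fixed and each $w_e$ is a product of two class probabilities. The matrix $H_\omega$ is a sum of terms $wvv^\top$ of the same kind. Let a bar denote the value at $\bar\theta$. By Hölder's inequality and (D.1), any two such weights satisfy

$$\mathbb E\frac w{\bar w}\le2,\qquad\mathbb E\Big[\frac w{\bar w}\cdot\frac{\bar w_e}{w_e}\Big]\le2 . \tag{D.2}$$

In particular, $\mathbb EA\preceq2\bar A$.

**Step 3: the conditional risk is at least $f(\bar\theta,S)/32$.** Fix a point $j$ and a vector $v$. Put $\alpha_y=v^\top(a_y-\bar a)$ and

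$$u_y(\theta)=2v^\top\nabla\sqrt{p_y(\theta)}=\sqrt{p_y(\theta)}\Big(\alpha_y-\sum_{y'}p_{y'}(\theta)\alpha_{y'}\Big).$$

Then $\|\bar u\|^2=\sum_y\bar p_y\alpha_y^2=v^\top H_j(\bar\theta)v$. Since $\sum_y\bar p_y\alpha_y=0$,

$$\|u-\bar u\|\le\Big(\sum_y\bar p_y\alpha_y^2(e^{\xi_y/2}-1)^2\Big)^{1/2}+\Big|\sum_y\bar p_y\alpha_y(e^{\xi_y}-1)\Big| .$$

By (D.1) and Cauchy–Schwarz, each term has expectation at most $\|\bar u\|/4$. Hence $\|\mathbb Eu\|\ge\|\bar u\|/2$. Averaging over $j$ gives $(\mathbb E\nabla g)(\mathbb E\nabla g)^\top\succeq H_\omega(\bar\theta)/16$. The claim follows from Lemma A.2 and $\mathbb EA\preceq2\bar A$.

**Step 4: $\mathbb Ef(\theta,S)\le2f(\bar\theta,S)$.** Take a term $wvv^\top$ of $H_\omega$ and put $\phi=\bar A^{-1}v$. Then $v=\lambda\phi+\sum_e\bar w_e(v_e^\top\phi)v_e$. Pairing this identity with $A^{-1}v$ and applying Cauchy–Schwarz gives

$$v^\top A^{-1}v\le\lambda\|\phi\|^2+\sum_e\frac{\bar w_e^2}{w_e}(v_e^\top\phi)^2 .$$

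By (D.2), $\mathbb E[w\,v^\top A^{-1}v]\le2\bar w\,v^\top\bar A^{-1}v$. Summing over the terms proves the claim. Averaging Steps 3 and 4 over $\bar\theta$ gives $R(S)\ge F(S)/64$.

**Step 5: part (b).** Write $\widehat{\mathbb E}$ for the average over the draws. Cauchy–Schwarz gives

$$\widehat F(S)^2\le\widehat F(S+T)\cdot\widehat{\mathbb E}\operatorname{Tr}\big[H_\omega A^{-1}(A+H_T)A^{-1}\big].$$

Since $rH_i\preceq A/200$, inequality (C.1) shows that $\widehat F$ satisfies (3.1) with $\kappa=1/200$. As in Appendix C.3, $k$ greedy steps then give $\widehat F(S)\le2\widehat F(S^*)$.

We have $0\le\lambda f\le B^2/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, $|\lambda\widehat F-\lambda F|\le\delta$ on all of the at most $n^k$ designs of size $k$. On this event, part (a) gives

$$R(S)\le\frac{2\lambda F(S^*)+3\delta}{4}\le32\lambda R_k^*+\delta .\qquad∎$$

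### D.2 Proof of Proposition 4.2

Let $k=\lfloor e^B/2\rfloor$. Take $k$ copies of the point $x=B$ and $k$ copies of $x=1$. Append probes as in Lemma A.7, with $b=1$, $u=1$ and $\eta$ a small constant times $1/k$. Selecting the copies of $1$ gives $V\le6/k$, so $R_k^*\le7\alpha/k$.

In one dimension, the V-optimal design maximizes $\sum_{i\in S}x_i^2$, so it selects the copies of $B$. For each $\theta\ge1$, all their labels equal $1$ with probability at least $1-ke^{-B}\ge1/2$. Therefore

$$V\ge\tfrac12\min_{a\in\mathbb R}\mathbb E[(\theta-a)^2;\theta\ge1],$$

which is a positive constant.

A random $k$-subset consists only of probes with probability at least $1-k\eta^3\ge1/2$. In that case $V\ge1/2$ by Lemma A.7(b). Both rules therefore have expected risk $\Omega(\alpha)=\Omega(k)R_k^*$. ∎

## Appendix E. Proof of Theorem 5.1

Reductions from exact cover are standard in subset selection [12]. We use the gap version in Lemma A.4.

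Take $(r,b)=(\rho,1)$ in case (a) and $(r,b)=(1,\rho)$ in case (b). Let $d=3k$. For each triple $T$, include the point $\mathbf 1_T/\sqrt3$. Append probes with $u=\mathbf 1/\sqrt{3k}$. Choose $\eta$ inverse polynomial and small enough that the term $\mathcal O(\eta)$ in Lemma A.7(a) is at most $\min\{1/\rho,\epsilon_0/12\}$ in absolute value. The instance has polynomial size and the stated values of $B$ and $c$. The square roots can be absorbed into the prior covariance and into $\eta$.

Suppose that there are $k$ disjoint triples. The variables $z_T=\mathbf 1_T^\top\theta/\sqrt3$ are then independent standard Gaussians, and $u^\top\theta=\sum_Tz_T/\sqrt k$. They remain independent given their labels. By Lemma A.7(c), this design has $V\le6/\rho$. Hence $R_k^*\le7\alpha/\rho$.

If a design leaves at least $\epsilon_0k$ elements uncovered, then Lemma A.7(b) gives $V\ge\epsilon_0/6$, so its risk is at least $\alpha\epsilon_0/12$. Put $c_0=\epsilon_0/100$. When $k$ disjoint triples exist, every $S$ with $R(S)\le c_0\rho R_k^*$ must therefore cover more than $3k-\epsilon_0k$ elements.

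Suppose instead that at most $(1-\epsilon_0)k$ triples are disjoint. Among any $k$ or fewer triples, take a maximal disjoint subfamily, of size $j$. Each of the others adds at most two new elements, so their union has size at most $3j+2(k-j)\le3k-\epsilon_0k$.

Counting the elements covered by the returned design thus decides the problem in Lemma A.4. ∎
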